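\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tcol}{t_{\mathrm{col}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp dimension limits for Gibbs variable selection with conjugate priors in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filippozzi, Urteaga and Agostinelli select covariates in Generalized Linear Models (GLMs) with a Gibbs sampler that gives the active and the inactive coefficients separate conjugate priors. They argue that the sampler is less prone to trapping than spike-and-slab samplers, because inactive coefficients are not shrunk to zero.

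We study how many covariates the exact sampler can handle. Let $n$ be the sample size, $p$ the number of covariates and $N\in[1,n]$ the prior sample size, and put the prior mode at zero. Consider Poisson regression in which the intercept is subject to selection, is positive, and is the only nonzero coefficient. For every design with centered covariates and leverages $o(1/\log n)$, the chain started at the empty model needs at least of order $\{p/(CN\log n)\}^{p-1}$ iterations to activate the intercept. For $N=1$ and $p$ a power of $n$ this is $p^{(1-o(1))p}$, far more than the number of models.

For orthogonal two-level designs with $p\le\sqrt n$, polynomially small $N/n$ and a small fixed intercept, the posterior is consistent and the collapsed sampler has polynomial relaxation time. Yet the logarithm of the mixing time has order $p\log(1+p/N)$, up to an additive $O(\log n)$. The cause is skewness: in logistic and known-variance linear regression the loss against the collapsed sampler is only polynomial. For orthogonal two-level Poisson designs we also show that moving the prior location either keeps an exponential delay or makes the posterior miss an easily detectable coefficient, once $p$ is sufficiently far beyond the threshold.
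\end{abstract}

\section{Introduction}
\label{sec:intro}

Bayesian variable selection in a Generalized Linear Model (GLM) requires exploring $2^p$ models whose marginal likelihoods have no closed form. \citet{fua2026} approach this with inclusion indicators and the conjugate prior of \citet{chen2003}, which they use twice: once for the active coefficients and, independently, once for the inactive ones. We call this the \emph{split conjugate prior}. They give consistency results in which $p$ grows with $n$, and a Gibbs sampler intended to avoid the model-by-model computations of \citet{chen2008}. Their Remark~3 argues, with support from simulations at $p=20$, that this sampler is less easily trapped than spike-and-slab samplers, since an excluded coefficient is drawn from a diffuse distribution.

We show that the split conjugate prior creates a trap of its own, and we determine its depth. In Poisson regression the prior keeps the average fitted mean near its prior guess. The many inactive slopes spread out the linear predictor, which raises the average of its exponential. An inactive intercept compensates by being negative, and it almost never comes near zero. If the data call for a positive intercept, the sampler is almost never offered a value that it can accept.

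Let $a_0$ be the weight of the prior, so that $N=a_0n$ is the prior sample size. We assume $1\le N\le n$. The exponent that governs the sampler is
\begin{equation}
\label{eq:Delta}
\Delta=p\log(1+p/N).
\end{equation}
Our lower bounds concern a true model that consists of the intercept alone, with the intercept among the candidates for selection. The prior mode is at zero in the first three contributions below.
\begin{enumerate}
\item \textbf{Superexponential trapping.} In Poisson regression with a positive intercept, the chain started at the empty model omits the intercept for at least of order $\{p/(CN\log n)\}^{p-1}$ iterations. This holds for every design with centered covariates and leverages $o(1/\log n)$ (Theorem~\ref{thm:every}). If the design is also orthogonal with entries $\pm1$, and $a_0\log n\to0$, the delay is at least of order $e^{c\Delta}$ from about half of all starting models. This last bound holds in every smooth positively skewed family while $p/N$ is small (Theorem~\ref{thm:orth}).
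\item \textbf{A matching upper bound.} For every full-rank design and every response, in families whose cumulant function satisfies $|b'''|\le b''$, the loss against the collapsed Gibbs sampler is at most a polynomial times $e^{C\Delta}$. Here $N$ is adjusted for the conditioning of the design. In logistic and known-variance linear regression the exponential factor is absent (Theorem~\ref{thm:upper}).
\item \textbf{The largest feasible dimension.} Take orthogonal two-level Poisson designs with $p\le\sqrt n$, $a_0=n^{-\vartheta}$ and a small fixed positive intercept. The posterior is consistent throughout this range. The mixing time is polynomial if and only if $p=O(\sqrt{N\log n})$ when $0<\vartheta<1$, and if and only if $p=O(\log n/\log\log n)$ when $\vartheta=1$ (Theorem~\ref{thm:threshold}).
\item \textbf{Other prior locations.} Take orthogonal two-level Poisson designs with $a_0\log n\to0$ and $\Delta\to\infty$. Every proper choice of the pseudo-responses either leaves a delay $e^{c\Delta'}$, or makes the posterior reject the true model at a signal of order $\sqrt{\Delta'/n}$. The exponent $\Delta'$ equals $\Delta$ up to logarithmic factors (Theorem~\ref{thm:tuning}).
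\end{enumerate}

Section~\ref{sec:background} discusses earlier work and Section~\ref{sec:model} defines the sampler. Section~\ref{sec:mixing} states the lower and upper bounds, and Section~\ref{sec:poisson} the threshold and the effect of the prior location. All proofs are in the Supplementary Material.

\section{Background}
\label{sec:background}

Samplers that keep inactive coefficients in the state go back to \citet{carlin1995}, \citet{kuo1998} and \citet{dellaportas2002}. The law of these coefficients is called a pseudo-prior. It has long been understood that it leaves the model posterior unchanged and that a poorly placed one slows the chain. The special feature of \citet{fua2026} is that the pseudo-prior is a joint conjugate law of the type introduced by \citet{diaconis1979}. Its dimension is close to $p$ exactly when the current model is sparse.

Quantitative mixing theory for variable selection has mostly concerned the linear model. \citet{yang2016} and \citet{zhou2022} prove rapid mixing for samplers that integrate the coefficients out, and \citet{atchade2019} and \citet{jiang2023} study spike-and-slab Gibbs samplers. \citet{yang2016} also show that consistency does not imply rapid mixing. Their example has $p=n$ and a bottleneck in the model posterior itself. In Theorem~\ref{thm:threshold} the model posterior has no bottleneck, and $p$ of order $\log n$ can already give superpolynomial mixing. For GLMs, \citet{lee2025} and \citet{li2026} give recent results on selection consistency, and \citet{chak2025} bound the cost of sampling within a fixed model. General comparisons between exact and inexact coordinate updates are developed by \citet{ascolani2024} and \citet{qin2023}. We know of no earlier mixing bound, upper or lower, for the split conjugate sampler.

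It is known that skewness spoils Gaussian approximations when the squared dimension is comparable to the sample size. See \citet{katsevich2023}, and \citet{shun1995} for earlier work on high-dimensional Laplace expansions. The ratio $p^2/N$ in \eqref{eq:Delta} has the same origin, but it refers to the prior. We need large-deviation estimates beyond the range of those expansions, including $p\gg N$. We obtain them from convexity and from the geometric Brascamp--Lieb inequality of \citet{ball1989}.

\section{Covariate Selection with Split Conjugate Priors}
\label{sec:model}

The responses $y_i$ are independent, with densities proportional to $\exp\{y_i\eta_i-b(\eta_i)\}$ with respect to a fixed measure. The dispersion is known and equal to one. The design $X\in\R^{n\times p}$ has columns $x_1,\dots,x_p$, and $J$ is the vector of $n$ ones. We assume that $X$ has rank $p$, since otherwise the prior of the inactive block is improper at the empty model. Put
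\[
B(u)=b(u)-b(0)-b'(0)u,\qquad H(\eta)=\sum_{i=1}^nB(\eta_i),\qquad \sigma^2=b''(0).
\]
With $r=y-b'(0)J$, the log-likelihood relative to $\eta=0$ is $\ell(\eta)=r^\top\eta-H(\eta)$.

For a set $A$ of columns, the conjugate prior with weight $a_0$ and pseudo-responses $\xi_0\in\R^n$ is
\[
\D_A(\beta_A)=Z(A)^{-1}\exp\big\{a_0(\xi_0-b'(0)J)^\top X_A\beta_A-a_0H(X_A\beta_A)\big\},\qquad Z(\emptyset)=1.
\]
Except in Theorem~\ref{thm:tuning} we take $\xi_0=b'(0)J$, which puts the mode at zero. We identify the inclusion vector $z$ with the set $S=\{j:z_j=1\}$ and write $S+j$ for $S\cup\{j\}$. Integrating out the Beta variables, as in Remark~2 of \citet{fua2026}, gives prior inclusion odds $\omega=\alpha/p$ with $\alpha>0$ fixed. The joint posterior is
\begin{equation}
\label{eq:joint}
\Pi(S,\beta)=\Pi(\emptyset)\,\omega^{|S|}\,e^{\ell(X_S\beta_S)}\,\D_S(\beta_S)\,\D_{S^c}(\beta_{S^c}),
\end{equation}
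where $\Pi(S)$ denotes the posterior probability of the model $S$.

One iteration of the Gibbs sampler draws $\beta$ given $S$. It then updates each $z_j$ once, in any fixed order, from its conditional law given $\beta$ and the other indicators. The successive models $S_0,S_1,\dots$ form a Markov chain with kernel $P$ and stationary law $\Pi$. Its mixing time is
\[
\tmix=\min\Big\{m:\max_S\|P^m(S,\cdot)-\Pi\|_{\mathrm{TV}}\le1/4\Big\}.
\]
Our benchmark is the \emph{collapsed} sampler, which picks $j$ uniformly and updates $z_j$ with $\beta$ integrated out. We write $\tcol$ for its relaxation time, the inverse of its spectral gap. Rescaling a column changes neither chain, so we assume $|x_{ij}|\le1$.

\begin{remark}
We analyze the sampler with exact conditionals. In their implementation, \citet{fua2026} approximate these by Laplace's method and importance resampling. That defines a different chain, about which we make no claim.
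\end{remark}

\section{Mixing Time Bounds}
\label{sec:mixing}

Limits are taken as $n\to\infty$, and $p$, $X$ and $a_0$ may depend on $n$. Positive constants $c,C$ depend only on $b$, $\alpha$ and the fixed parameters in each statement. We use the following conditions.

\begin{enumerate}[label=\textbf{C\arabic*}]
\item\label{c1} \emph{Family and prior weight.} The function $b$ is finite on $\R$, with $b''>0$ and $|b'''|\le b''$. Also $1\le N=a_0n\le n$.
\item\label{c2} \emph{Design.} We have $x_1=J$, $J^\top x_j=0$ for $j\ge2$, and $p\to\infty$. The largest diagonal entry $h$ of $X(X^\top X)^{-1}X^\top$ satisfies $h\log n\to0$.
\item\label{c3} \emph{True model.} The true coefficient vector is $(\beta_1^*,0,\dots,0)$, with $\beta_1^*>0$ fixed.
\item\label{c4} \emph{Orthogonality and weak prior.} All entries of $X$ are $\pm1$, $X^\top X=nI$, and $a_0\log n\to0$.
\end{enumerate}

\begin{remark}[On the conditions]
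Condition~\ref{c1} covers the linear, logistic and Poisson models. Condition~\ref{c2} implies $p\log n=o(n)$, because $p\le nh$. It places no restriction on the correlations among $x_2,\dots,x_p$ beyond full rank. Columns of a normalized Hadamard matrix give designs as in \ref{c4}, and then $h=p/n$. Appending zero rows to $X$ does not change \eqref{eq:joint}. So $x_1$ may also be read as a treatment indicator, with a known baseline, and the other columns as its interactions with covariates centered among the treated. The synthetic designs of \citet{fua2026} have no such column, so our results do not conflict with their trace plots.
\end{remark}

Let $T=\min\{m:1\in S_m\}$. We write $\Pb_{S_0}$ for the law of the chain started at $S_0$, given the data.

\begin{theorem}[Trapping for general designs]
\label{thm:every}
Consider Poisson regression under \ref{c1}--\ref{c3}. With probability tending to one over $y$, we have $\Pi(1\in S)\ge1-e^{-cn}$, while
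\[
\Pb_\emptyset(T\le m)\le m\Big(\frac{CN\log n}{p}\Big)^{p-1}\qquad\text{for all }m\ge1.
\]
In particular, $\tmix\ge\frac12\{p/(CN\log n)\}^{p-1}$.
\end{theorem}

Once $p$ exceeds a large multiple of $N\log n$, the sampler therefore needs more iterations than there are models. The next result removes the logarithm, reaches down to $p$ of order $\sqrt N$, and covers other starting points and families.

\begin{theorem}[Trapping for orthogonal designs]
\label{thm:orth}
Assume \ref{c1}--\ref{c4}. Suppose either that the family is Poisson, or that $b'''(0)>0$ and $p\le c_0N$, where $c_0>0$ is a small constant depending on $b$. With probability tending to one over $y$, we have $\Pi(1\in S)\ge1-e^{-cn}$, while
\[
\Pb_{S_0}(T\le m)\le3m\,e^{-c\Delta}
\]
for all $m\ge1$ and all $S_0$ with $1\notin S_0$ and $|S_0|\le2p/3$. In particular, $\tmix\ge e^{c\Delta}/6$.
\end{theorem}

\citet{fua2026} initialize the indicators by fair coin tosses. Such a start meets the conditions on $S_0$ with probability tending to $1/2$. The case $b'''(0)<0$ and $\beta_1^*<0$ follows on replacing $y$ by $-y$.

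For the upper bound, let $\lambda$ be the smallest eigenvalue of $X^\top X/n$. Let $L\ge1$ bound the sup norm of the least-squares residual of any column on any set of other columns. One can always take $L=\sqrt n$. Define
\[
N_X=\frac{\sigma^2\lambda}{L^2}\,N,\qquad D=\sup_{\eta\in\R^n}\ell(\eta),\qquad W=\frac{n+D}{a_0}.
\]
Under \ref{c4} we may take $\lambda=L=1$. The number $D$ is half the deviance of the empty model. It equals $n\log2$ in logistic regression and $\|y\|^2/2$ in linear regression, and it is at most $\sum_i(y_i-1)^2$ in Poisson regression.

\begin{theorem}[Comparison with the collapsed sampler]
\label{thm:upper}
Assume \ref{c1}. For every design of rank $p$ and every $y$ with $D<\infty$,
\[
\tmix\le C\,p^2W^3\,\Lambda\,\tcol,\qquad\text{where }\Lambda=(1+6p/N_X)^{p+1}.
\]
If $B$ is even, as in linear and logistic regression, the bound holds with $\Lambda=1+p/N_X$.
\end{theorem}

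\begin{remark}[The role of the inactive block]
\label{rem:repair}
Restricting the prior to models of size at most $k$, where $k\ge1$, leaves Theorem~\ref{thm:every} and its proof intact. Suppose that, in addition, $\D_{S^c}$ in \eqref{eq:joint} is replaced by independent standard normal densities. This replacement does not change the posterior of $(S,\beta_S)$. The proof of Theorem~\ref{thm:upper} then gives $\Lambda=(1+6k/N_X)^{k+1}$, so the exponential dependence on $p$ disappears.
\end{remark}

\section{The Dimension Threshold in Poisson Regression}
\label{sec:poisson}

The bounds of Section~\ref{sec:mixing} match in a setting where the selection problem itself is easy.

\begin{theorem}[Sharp threshold]
\label{thm:threshold}
Consider Poisson regression under \ref{c1}--\ref{c4}. Assume $p\le\sqrt n$, $a_0=n^{-\vartheta}$ with $\vartheta\in(0,1]$ fixed, and $e^{\beta_1^*}<1+\min(\vartheta,1/2)$. Then $\Pi(\{1\})\to1$ in probability. With probability tending to one, $\tcol\le4p^2$ and
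\[
c\Delta-\log6\ \le\ \log\tmix\ \le\ C(\Delta+\log n).
\]
If also $p\ge n^\epsilon N$ for a fixed $\epsilon>0$, then $\log\tmix/\Delta\to1$ in probability.
\end{theorem}

In this setting the mixing time is polynomial in $n$ exactly when $\Delta=O(\log n)$. For $\vartheta<1$ this means $p=O(\sqrt{N\log n})$. For the unit-information prior, $N=1$, it means $p=O(\log n/\log\log n)$.

One might try to undo the drift of the inactive intercept by increasing $\xi_0$. However, the same $\xi_0$ also locates the prior of the small active block, which has no such drift. The last result shows that the two blocks cannot both be served. Put $\bar\xi=J^\top\xi_0/n$ and
\[
g=\frac{p/N}{12000\,\log^2(e+p/N)},\qquad \Delta'=\frac{p^2}{(N+p)\log^2(e+p/N)}.
\]

\begin{theorem}[Arbitrary pseudo-responses]
\label{thm:tuning}
Consider Poisson regression under \ref{c1}, \ref{c2} and \ref{c4}, with $\Delta'\to\infty$. Let $\xi_0\in\R^n$ be any vector, not depending on $y$, for which all the $\D_A$ are proper. Each of the following holds with probability tending to one.
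\begin{enumerate}[(a)]
\item If $\bar\xi\le1+g$ and the data follow \ref{c3}, then $\Pb_\emptyset(T\le m)\le3m\,e^{-c\Delta'}$ for all $m\ge1$.
\item If $\bar\xi>1+g$ and the true coefficient vector is $(-c'\sqrt{\Delta'/n},0,\dots,0)$, where $c'>0$ is a suitable absolute constant, then $\Pi(\{1\})\le2\alpha/p$.
\end{enumerate}
\end{theorem}

When $\Delta'/\log n\to\infty$, the delay in (a) is superpolynomial. The coefficient in (b) is then far above $\sqrt{\log p/n}$, so thresholding the scores $x_j^\top r$ would recover the true model.

\section{Conclusion}
\label{sec:conclusion}

The cost of placing a joint conjugate prior on the inactive coefficients depends on the symmetry of the family. With the prior mode at zero, the cost is polynomial in linear and logistic regression. In Poisson regression with a selectable intercept it can be $\exp\{\Theta(p\log(1+p/N))\}$, even with an orthogonal design and a consistent posterior. The limit is set by the number of candidate covariates relative to the prior sample size, however sparse the truth may be. It comes from a part of the prior that has no effect on inference, and Remark~\ref{rem:repair} gives a replacement for that part.

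\appendix
\section*{Supplementary Material}

Section~\ref{apd:prelim} collects preliminary results. Sections~\ref{apd:every}--\ref{apd:tuning} prove the five theorems in order.

\section{Preliminary results}
\label{apd:prelim}

\paragraph{The cumulant function.}
Let $\phi(s)=e^{-s}-1+s$ and $B^*(x)=\sup_u\{xu-B(u)\}$. Condition~\ref{c1} gives $\sigma^2e^{-|u|}\le b''(u)\le\sigma^2e^{|u|}$. Integrating these bounds twice, and doing the same with $|b'''|\le b''$, we get
\begin{equation}
\label{eq:B}
\sigma^2\phi(|u|)\le B(u)\le\tfrac12\sigma^2u^2e^{|u|},\qquad |B'(u)-\sigma^2u|\le B(u).
\end{equation}
For $0\le w\le1$ we have $\sup_{s\ge0}\{ws-\phi(s)\}=w+(1-w)\log(1-w)\le w^2$. Hence
\begin{equation}
\label{eq:Bstar}
B^*(x)\le x^2/\sigma^2\qquad\text{for }|x|\le\sigma^2.
\end{equation}
In the Poisson model $B(u)=e^u-1-u$. If $J^\top\eta=0$, then
\begin{equation}
\label{eq:poisson}
\sum_ie^{\eta_i}=n+H(\eta),\qquad H(tJ+\eta)=nB(t)+e^tH(\eta).
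\end{equation}

\paragraph{Log-concave densities.}
Marginals of log-concave functions are log-concave \citep{prekopa1973}. If $U$ is smooth and convex on $\R^d$ and $\gamma$ has density proportional to $e^{-U}$, integration by parts gives
\begin{equation}
\label{eq:energy}
\E\,U(\gamma)-U(0)\le\E\,\gamma^\top\nabla U(\gamma)=d.
\end{equation}
If $q$ is a positive log-concave density on $\R$ and $t_*\le t$, then
\begin{equation}
\label{eq:tail}
\int_t^\infty q(u)\,du\le q(t)/q(t_*).
\end{equation}
Indeed, $q(u)/q(u-t+t_*)$ is nonincreasing in $u$. So $q(u)\le q(u-t+t_*)\,q(t)/q(t_*)$ for $u\ge t$, and we integrate.

\medskip
The first lemma bounds the prior density of one coefficient at zero. This ordinate is the quantity that appears in the Savage--Dickey ratio \citep{dickey1971}.

\begin{lemma}
\label{lem:ordinate}
Assume \ref{c1}. Let $j\notin A$ and $d=|A|$, and let $q$ be the density of $\beta_j$ under $\D_{A+j}$. With $s=L|t|$,
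\begin{equation}
\label{eq:qratio}
q(t)\le q(0)\,(1+s)^d\exp\Big\{-\frac{N_Xs^2}{3(1+s)}\Big\}.
\end{equation}
Moreover $q(0)=Z(A)/Z(A+j)\ge1/(8\Lambda)$, with $\Lambda$ as in either case of Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
Let $v$ be the residual of $x_j$ on $X_A$. Then $\|v\|_\infty\le L$ and $\|v\|_2^2\ge\lambda n$. Translating the variable of integration shows that $q(t)\propto\int e^{-V(t,\gamma)}d\gamma$, where $V(t,\gamma)=a_0H(tv+X_A\gamma)$. We may take $t\ge0$, replacing $v$ by $-v$ if needed. By \eqref{eq:B} and $v^\top X_A=0$,
\[
\partial_tV\ge a_0\sigma^2\|v\|_2^2\,t-LV,\qquad\text{so that}\qquad\partial_sV\ge N_Xs-V.
\]
Since $\phi'=s-\phi$ and $\phi(0)=0$, it follows that
\begin{equation}
\label{eq:Vlower}
V(t,\gamma)\ge e^{-s}V(0,\gamma)+N_X\phi(s).
\end{equation}
The function $V$ is convex, nonnegative and zero at the origin. Therefore
\[
V(t,\gamma)\ge(1+s)\,V\Big(\frac{t}{1+s},\frac{\gamma}{1+s}\Big)\ge V\Big(0,\frac{\gamma}{1+s}\Big)+\frac{N_Xs^2}{3(1+s)}.
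\]
The second step uses \eqref{eq:Vlower}, the bound $(1+s)e^{-s/(1+s)}\ge1$, and $\phi(u)\ge u^2/3$ on $[0,1]$. Integrating over $\gamma$ proves \eqref{eq:qratio}.

The function $(1+s)^{d+2}\exp\{-N_Xs^2/(3(1+s))\}$ decreases for $s\ge3(d+2)/N_X$. As $d+2\le p+1\le2p$, it is at most $(1+6p/N_X)^{p+1}$. Since $\int(1+L|t|)^{-2}dt\le2$, integrating \eqref{eq:qratio} gives $1\le2q(0)(1+6p/N_X)^{p+1}$.

If $B$ is even, then $q$ is even and log-concave, so it is largest at zero. By \eqref{eq:Vlower} we have $V\ge N_X(s-1)$, and \eqref{eq:energy} gives $\E|\beta_j|\le1+p/N_X$. Markov's inequality yields $1/2\le\Pb(|\beta_j|\le2\E|\beta_j|)\le4q(0)(1+p/N_X)$.
\end{proof}

The next lemma contains what the lower bounds need to know about the data. Put $\delta=b'(\beta_1^*)-b'(0)>0$, and let $\zeta$ be the orthogonal projection of $y-\E y$ on the column space of $X$.

\begin{lemma}
\label{lem:data}
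Assume \ref{c1}--\ref{c3}. There is an event $\mathcal E$, of probability tending to one, on which $\|\zeta\|_2^2\le Cp$ and, for all $\eta=X\beta$,
\begin{equation}
\label{eq:lik}
\ell(\eta)=n\delta\beta_1+\zeta^\top\eta-H(\eta),\qquad|\zeta^\top\eta|\le H(\eta)/4+Cp.
\end{equation}
On $\mathcal E$, for every $\xi_0$ that gives proper priors and every $\varepsilon>0$,
\begin{equation}
\label{eq:mass}
\frac{\Pi(S)}{\Pi(\emptyset)}\le\omega^{|S|}e^{Cp}\quad\text{if }1\notin S,\qquad\quad
\frac{\Pi(1\in S,\ \beta_1<-\varepsilon)}{\Pi(\emptyset)}\le e^{Cp-n\delta\varepsilon}.
\end{equation}
For $\xi_0=b'(0)J$ and large $n$, we also have $\Pi(1\notin S)\le e^{-cn}\,\Pi(\{1\})$ on $\mathcal E$.
\end{lemma}

\begin{proof}
The errors $y_i-\E y_i$ are i.i.d.\ and have all exponential moments. So $\|\zeta\|_2^2$ has mean and variance $O(p)$. Each $\zeta_i$ is a linear combination of the errors. Its coefficients are at most $h$ in absolute value, and their squares sum to at most $h$. Bernstein's inequality gives $\Pb(|\zeta_i|>\sigma^2/4)\le2e^{-c/h}$. Thus $\mathcal E=\{\|\zeta\|_2^2\le Cp,\ \|\zeta\|_\infty\le\sigma^2/4\}$ has probability tending to one.

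The identity in \eqref{eq:lik} follows from $J^\top X\beta=n\beta_1$. The inequality follows from $\pm4\zeta_i\eta_i\le B(\eta_i)+B^*(\pm4\zeta_i)$ and \eqref{eq:Bstar}. In particular $\ell(X\beta)\le n\delta\beta_1+Cp$. Inserting this in \eqref{eq:joint} and using $\sum_S\omega^{|S|}\le e^\alpha$ proves \eqref{eq:mass}.

For $\xi_0=b'(0)J$, the bounds $1\le N\le n$ give $\D_{\{1\}}(t)\ge ce^{-nB(t)}$. Hence
\[
\frac{\Pi(\{1\})}{\Pi(\emptyset)}\ge c\,\omega\,e^{-Cp}\int e^{n\{\delta t-9B(t)/4\}}dt\ge e^{cn},
\]
because $\delta t>9B(t)/4$ for small $t>0$, and $p=o(n)$. Finally, $\Pi(1\notin S)\le e^{Cp}\Pi(\emptyset)$ by \eqref{eq:mass}.
\end{proof}

\begin{lemma}
\label{lem:escape}
Let $1\notin S_0$ and $\varepsilon>0$. For $S\not\ni1$ put $\psi(S)=\D_{S^c}(\beta_1\ge-\varepsilon)$, and let $\chi=\Pi(1\in S,\ \beta_1<-\varepsilon)/\Pi(S_0)$. Then
\begin{align}
\Pb_{S_0}(T\le m)&\le m\Big\{\chi+\sum_{S\not\ni1}\frac{\Pi(S)}{\Pi(S_0)}\psi(S)\Big\},\label{eq:escape1}\\
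\Pb_{S_0}(T\le m)&\le m\Big\{\chi+\frac{\Pi(1\notin S,\ |S|>3p/4)}{\Pi(S_0)}+\max_{S\not\ni1,\ |S|\le3p/4}\psi(S)\Big\}.\label{eq:escape2}
\end{align}
\end{lemma}

\begin{proof}
After the first draw of $\beta$, the law of $(S,\beta)$ is bounded by the measure $\Pi/\Pi(S_0)$. Every Gibbs update preserves $\Pi$, so this bound holds at all later times. Suppose that $T=k$, and consider the value of $\beta_1$ drawn in iteration $k$. If it is below $-\varepsilon$, the iteration ends in $\{1\in S,\ \beta_1<-\varepsilon\}$, which has probability at most $\chi$. Otherwise $1\notin S_{k-1}$ and $\beta_1\ge-\varepsilon$, which has probability $\sum_{S\not\ni1}\Pb_{S_0}(S_{k-1}=S)\psi(S)$. Bound this sum in the two stated ways and add over $k\le m$.
\end{proof}

Whenever \ref{c3} is assumed below, we work on $\mathcal E$ and take $n$ large. For $A\subset\{2,\dots,p\}$ and $w>0$, put
\[
F_{A,w}(t)=\int\exp\{-wH(tJ+X_A\gamma)\}\,d\gamma.
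\]
If $1\notin S$ and $A=S^c\setminus\{1\}$, the density of $\beta_1$ under $\D_{S^c}$ is proportional to $F_{A,a_0}$.

\section{Proof of Theorem \ref{thm:every}}
\label{apd:every}

The statement about $\Pi$ is in Lemma~\ref{lem:data}. The bound on $T$ is trivial if $p\le N$, so let $s=p/N>1$. Take $\varepsilon=1$ and put $x=3N\log n/p$. Fix $S\not\ni1$, and let $A=S^c\setminus\{1\}$ and $d=|A|$. We claim that
\begin{equation}
\label{eq:psi}
\psi(S)\le2e^{2p}x^d.
\end{equation}
This is clear for $d=0$. For $d\ge1$, write $V(\gamma)=a_0H(X_A\gamma)$ and $F=F_{A,a_0}$. By \eqref{eq:poisson},
\[
F(t)=e^{-NB(t)}\int\exp\{-e^tV(\gamma)\}\,d\gamma.
\]
Let $K=\{V\le6p\}$. By \eqref{eq:energy} and Markov's inequality, $K$ carries at least half the mass of $e^{-V/e}$. So $F(-1)\le2\operatorname{vol}(K)$.

For $\gamma\in K$ and $\eta=X_A\gamma$ we have $\sum_ie^{\eta_i}\le n+6p/a_0\le n^3$, and hence $\max_i\eta_i\le3\log n$. On the dilated set $x^{-1}K$ it follows that $\max_i\eta_i\le s$, and so $e^{-s}V\le N$. Since $NB(-s)\le Ns=p$,
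\[
F(-s)\ge e^{-p-N}x^{-d}\operatorname{vol}(K).
\]
Now \eqref{eq:tail} gives $\psi(S)\le F(-1)/F(-s)$, which proves \eqref{eq:psi}.

By \eqref{eq:mass} and \eqref{eq:psi}, the sum in \eqref{eq:escape1} with $S_0=\emptyset$ is at most
\[
e^{Cp}\sum_{S\not\ni1}\omega^{|S|}x^{p-1-|S|}=e^{Cp}(\omega+x)^{p-1}\le(Cx)^{p-1},
\]
as $\omega\le\alpha x$. Also $\chi\le e^{Cp-n\delta}\le p^{-p}\le x^{p-1}$, because $p\log p=o(n)$. This proves the bound on $T$. Whenever $\Pb_\emptyset(T\le m)\le1/2$, the event $\{1\in S\}$ shows that the total variation distance at time $m$ exceeds $1/4$. The bound on $\tmix$ follows. \qed

\section{Proof of Theorem \ref{thm:orth}}
\label{apd:orth}

We use the geometric Brascamp--Lieb inequality \citep{ball1989}. If the unit vectors $u_i\in\R^d$ and the weights $c_i>0$ satisfy $\sum_ic_iu_iu_i^\top=I$, then for all integrable $f_i\ge0$,
\[
\int_{\R^d}\prod_if_i(u_i^\top\gamma)^{c_i}\,d\gamma\le\prod_i\Big(\int_\R f_i\Big)^{c_i}.
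\]

\begin{lemma}
\label{lem:BL}
Assume \ref{c1}, \ref{c2} and \ref{c4}. Let $A\subset\{2,\dots,p\}$ have size $d\ge1$, let $wn\ge1$, and put $\kappa=wn/d$. Suppose either that the family is Poisson, or that $b'''(0)>0$ and $\kappa$ exceeds a large constant depending on $b$. Then:
\begin{enumerate}[(a)]
\item $F_{A,w}(0)\le(1+1/\kappa)^{-cd}\,F_{A,w}(t_*)$, where $t_*=-b'''(0)/(2\sigma^4\kappa)$;
\item $\log F_{A,w}(0)=-\frac d2\log\max(p,wn)+O(p\log\log p)$, uniformly in $A$ and $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be standard normal. For all $\nu,t\in\R$ and $v>0$, we claim that
\begin{align}
\sqrt d\,F_{A,w}(0)^{1/d}&\le\int e^{\nu u-\kappa B(u)}du,\label{eq:up}\\
\sqrt d\,F_{A,w}(t)^{1/d}&\ge\sqrt{2\pi ev}\,\exp\{-\kappa\,\E B(t+\sqrt v\,G)\}.\label{eq:low}
\end{align}
For \eqref{eq:up}, let $\sqrt d\,u_i$ be the $i$th row of $X_A$, let $c_i=d/n$, and let $f_i(s)=\exp\{\nu\sqrt d\,s-\kappa B(\sqrt d\,s)\}$. The terms in $\nu$ cancel in the product because $J^\top X_A=0$. For \eqref{eq:low}, write $F_{A,w}(t)$ as an expectation under $\gamma\sim\mathcal N(0,vI/d)$ and apply Jensen's inequality. This law has entropy $\frac d2\log(2\pi ev/d)$, and under it every entry of $X_A\gamma$ is $\mathcal N(0,v)$.

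(a) Take $\nu=b'''(0)/(2\sigma^2)$, $v=1/(\kappa\sigma^2)$ and $t=t_*$. Let $k_3=b'''(0)/\sigma^3$ and $k_4=b''''(0)/\sigma^4$. We apply Laplace's method to \eqref{eq:up} and a fourth-order Taylor expansion to \eqref{eq:low}, with the tails controlled by \eqref{eq:B}. As $\kappa\to\infty$, the logarithms of the two right sides are, respectively,
\begin{align*}
&\frac12\log\frac{2\pi}{\kappa\sigma^2}+\frac1\kappa\Big\{\frac{k_3^2}2\,\E\Big(\frac G2-\frac{G^3}6\Big)^2-\frac{k_4}8\Big\}+o(1/\kappa),\\
&\frac12\log\frac{2\pi}{\kappa\sigma^2}+\frac1\kappa\Big\{\frac{k_3^2}8-\frac{k_4}8\Big\}+o(1/\kappa).
\end{align*}
The expectation equals $1/6$. The second line therefore exceeds the first by $k_3^2/(24\kappa)+o(1/\kappa)$. This proves (a) for large $\kappa$.

In the Poisson model the right side of \eqref{eq:low}, with the same $v$ and $t$, is exactly $\sqrt{2\pi/\kappa}$. The right side of \eqref{eq:up} is $e^\kappa\kappa^{-\kappa-\nu}\Gamma(\kappa+\nu)$ for $\kappa+\nu>0$. At $\nu=1/2$ the logarithm of their ratio is
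\[
I(\kappa)=\log\frac{\sqrt{2\pi}\,(\kappa/e)^\kappa}{\Gamma(\kappa+1/2)}.
\]
The function $\Gamma'/\Gamma$ is strictly concave and integrates to $\log\kappa$ over $[\kappa,\kappa+1]$. Hence $I'(\kappa)=\log\kappa-(\Gamma'/\Gamma)(\kappa+1/2)<0$. As $I(\kappa)\to0$ at infinity, $I$ is positive. This proves (a) for $\kappa$ in any compact subset of $(0,\infty)$. For $\kappa\le1/e$, choose instead $\kappa+\nu=1/\log(1/\kappa)$. Since $\Gamma(u)\le1/u$ on $(0,1]$,
\begin{equation}
\label{eq:smallkappa}
\sqrt d\,F_{A,w}(0)^{1/d}\le e^2\log(1/\kappa).
\end{equation}
Comparing this with $\sqrt{2\pi/\kappa}$ proves (a) for small $\kappa$.

(b) If $\kappa\ge1/e$, take $\nu=t=0$ and $v=1/\kappa$. By \eqref{eq:B}, both right sides are of order $\kappa^{-1/2}$. If $\kappa<1/e$, the family is Poisson and $\kappa\ge1/p$. We then use \eqref{eq:smallkappa}, and \eqref{eq:low} with $t=0$ and $v=1$. In both cases
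\[
\log F_{A,w}(0)=-\tfrac d2\log\max(d,wn)+O(p\log\log p).
\]
Replacing $d$ by $p$ inside the maximum changes this by at most $d\log(p/d)\le p$.
\end{proof}

We now bound the three terms in \eqref{eq:escape2}. Outside the Poisson case we choose $c_0$ so small that Lemma~\ref{lem:BL} applies whenever $wn\ge N$. By \eqref{eq:lik}, for nonempty $S\not\ni1$,
\[
e^{-Cp}\,\frac{F_{S,9/4}(0)}{F_{S,a_0}(0)}\le\frac{\Pi(S)}{\omega^{|S|}\Pi(\emptyset)}\le e^{Cp}\,\frac{F_{S,3/4}(0)}{F_{S,a_0}(0)}.
\]
Lemma~\ref{lem:BL}(b) then gives, uniformly in $S\not\ni1$,
\[
\log\frac{\Pi(S)}{\Pi(\emptyset)}=-\theta|S|+O(p\log\log p),\qquad\theta=\log p+\frac12\log\frac n{\max(p,N)}.
\]
Here $\log p\le\theta\le2\log n$. Since $|S_0|\le2p/3$, the second term in \eqref{eq:escape2} is at most
\[
2^p\exp\{-\theta p/12+O(p\log\log p)\}\le p^{-p/13}.
\]
We also have $\Pi(\emptyset)/\Pi(S_0)\le n^{2p}$. With $\varepsilon=4p\log n/(n\delta)$, \eqref{eq:mass} gives $\chi\le n^{-p}$. Both bounds are at most $e^{-c\Delta}$, because $\Delta\le p\log(1+p)$.

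For the third term let $|S|\le3p/4$ and $A=S^c\setminus\{1\}$, so that $p/5\le d=|A|\le p$. Apply Lemma~\ref{lem:BL}(a) with $w=a_0$, for which $\kappa\asymp N/p$ and $|t_*|\asymp p/N$. Conditions \ref{c2} and \ref{c4} give $\varepsilon=o(\min(1,p/N))$. Hence $t_*<-\varepsilon$ and $p\varepsilon=o(\Delta)$. By \eqref{eq:tail}, and \eqref{eq:qratio} with $L=1$,
\[
\psi(S)\le\frac{F_{A,a_0}(-\varepsilon)}{F_{A,a_0}(t_*)}\le(1+\varepsilon)^d(1+1/\kappa)^{-cd}\le e^{-c\Delta}.
\]
This proves the bound on $T$. The other two claims follow as in Theorem~\ref{thm:every}. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{apd:upper}

We first show that the joint densities of neighboring models overlap near $\beta_j=0$.

\begin{lemma}
\label{lem:overlap}
Under \ref{c1}, for all $S$ and $j\notin S$,
\[
\int\min\{\Pi(S,\beta),\Pi(S+j,\beta)\}\,d\beta\ge\frac{c\,\Pi(S)}{pW\Lambda}.
\]
\end{lemma}

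\begin{proof}
Let $A=(S+j)^c$, $t=\beta_j$, $\eta=X_S\beta_S$ and $\eta'=X_A\beta_A$. Let $Q$ be the probability density $\Pi(\beta_S\mid S)\,\D_A(\beta_A)$. From \eqref{eq:joint},
\begin{align*}
\Pi(S,\beta)&=\Pi(S)\,Q\,\frac{Z(A)}{Z(A+j)}\,e^{-a_0\{H(\eta'+tx_j)-H(\eta')\}},\\
\Pi(S+j,\beta)&=\Pi(S)\,Q\,\frac{\omega Z(S)}{Z(S+j)}\,e^{t\,r^\top x_j-(1+a_0)\{H(\eta+tx_j)-H(\eta)\}}.
\end{align*}
By Lemma~\ref{lem:ordinate}, $Z(A)/Z(A+j)$ and $Z(S)/Z(S+j)$ are both at least $1/(8\Lambda)$.

Under $Q$, \eqref{eq:energy} gives $a_0\E H(\eta')\le p$ and $a_0\E H(\eta)\le p+\E\ell(\eta)\le p+D$. So the set $\{H(\eta)+H(\eta')\le4W\}$ has $Q$-probability at least $1/2$. By \eqref{eq:B} we have $|B'|\le\sigma^2+2B$. Gronwall's inequality then gives, for $|t|\le1$,
\[
|H(\eta+tx_j)-H(\eta)|\le e^2|t|\{n\sigma^2+2H(\eta)\},
\]
and the same bound holds for $\eta'$. Finally, $|r_i|\le B^*(r_i)+\max\{B(1),B(-1)\}$ and $\sum_iB^*(r_i)=D$, so $|r^\top x_j|\le\|r\|_1\le CW$. On the set above, and for $|t|\le1/W$, both exponents are therefore bounded by a constant. Integrating over this region proves the lemma.
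\end{proof}

Let $f$ be a function of $S$ with mean zero, and let $\|\cdot\|$ be the norm of $L^2$ of the joint posterior. Let $E_j$ denote conditional expectation given $\beta$ and $(z_k)_{k\ne j}$. The definition of $\tcol$ gives
\begin{equation}
\label{eq:poincare}
\|f\|^2\le\frac{\tcol}p\sum_j\sum_{S\not\ni j}\frac{\Pi(S)\Pi(S+j)}{\Pi(S)+\Pi(S+j)}\{f(S+j)-f(S)\}^2.
\end{equation}
On the other hand,
\[
\|f-E_jf\|^2=\sum_{S\not\ni j}\{f(S+j)-f(S)\}^2\int\frac{\Pi(S,\beta)\Pi(S+j,\beta)}{\Pi(S,\beta)+\Pi(S+j,\beta)}\,d\beta.
\]
Since $\min(u,v)/2\le uv/(u+v)\le u$, Lemma~\ref{lem:overlap} yields
\[
\max_j\|f-E_jf\|^2\ge\frac{c\,\|f\|^2}{pW\Lambda\tcol}.
\]

We pass to a full sweep by a standard argument on products of projections; see \citet{gaitonde2024} for general comparisons of this kind. Label the coordinates in the order of updating, so that $Pf=\E[E_1\cdots E_pf\mid S]$. Put $f_{p+1}=f$ and $f_j=E_jf_{j+1}$. Since $f_j$ lies in the range of the orthogonal projection $E_j$,
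\[
\|f-E_jf\|^2\le\|f-f_j\|^2\le p\sum_{k=1}^p\|f_{k+1}-f_k\|^2=p\,(\|f\|^2-\|f_1\|^2).
\]
Therefore $\|Pf\|^2\le\|f_1\|^2\le\{1-c/(p^2W\Lambda\tcol)\}\|f\|^2$. As $|P^mf(S)|\le\Pi(S)^{-1/2}\|P^mf\|$, we obtain
\[
\tmix\le Cp^2W\Lambda\,\tcol\,\log\{2/\min_S\Pi(S)\}.
\]

It remains to bound the logarithm. Under $\D_S$ we have $\E H\le W$, and \eqref{eq:B} gives $\|\eta\|_1\le n+H(\eta)/\sigma^2$. Together with $\|r\|_\infty\le CW$, these give $\E\ell\ge-CW^2$. By Jensen's inequality, $\Pi(S)\ge\Pi(\emptyset)\omega^{|S|}e^{-CW^2}$. Also $\Pi(\emptyset)\ge e^{-\alpha-D}$. The logarithm is thus at most $CW^2$. \qed

\medskip
In the setting of Remark~\ref{rem:repair}, $\D_A$ is replaced by a product of normal densities in $Q$, and the first identity in the proof of Lemma~\ref{lem:overlap} becomes $\Pi(S,\beta)=\Pi(S)\,Q\,e^{-t^2/2}/\sqrt{2\pi}$. No bound on $H(\eta')$ is needed. Lemma~\ref{lem:ordinate} is used only with $d\le k-1$, which gives the stated $\Lambda$.

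\section{Proof of Theorem \ref{thm:threshold}}
\label{apd:threshold}

Put $\mu=e^{\beta_1^*}$, and for $j\ge2$ let $s_j=x_j^\top y/\sqrt n=x_j^\top\zeta/\sqrt n$. On $\mathcal E$ we have $|s_j|\le C\sqrt p$.

\begin{lemma}
\label{lem:null}
In the setting of Theorem~\ref{thm:threshold}, for all $j\ge2$ and $S\not\ni j$,
\[
\frac{\Pi(S+j)}{\Pi(S)}\le\varrho_j:=\frac Cp\sqrt{\frac{N+p}n}\;e^{(|s_j|+C)^2/2}.
\]
\end{lemma}

\begin{proof}
Since $x_{ij}=\pm1$ and $J^\top x_j=0$,
\begin{equation}
\label{eq:cosh}
H(\eta+tx_j)-H(\eta)=(\cosh t-1)\sum_ie^{\eta_i}+\sinh t\sum_ix_{ij}e^{\eta_i}.
\end{equation}

\emph{Normalizing constants.} We have $e^u\le2+2B(u)$. So \eqref{eq:energy} gives $a_0\E\sum_ie^{\eta_i}\le2(N+p)$ under $\D_S$. Averaging over $\pm t$ and applying Jensen's inequality,
\begin{equation}
\label{eq:Zratio}
\frac{Z(S+j)}{Z(S)}=\int\E\,e^{-a_0\{H(\eta+tx_j)-H(\eta)\}}dt\ge\int e^{-2(N+p)(\cosh t-1)}dt\ge\frac c{\sqrt{N+p}}.
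\end{equation}

\emph{Models without the intercept.} For $A\subset\{2,\dots,p\}$ and $w\ge1$, let
\[
M_w(A)=\int\exp\{\zeta^\top\eta-wH(\eta)\}\,d\gamma,\qquad\eta=X_A\gamma,
\]
and let $\E_w$ be expectation under the normalized integrand. We use \eqref{eq:lik} and the convexity bound $H(5\eta/2)\ge5H(\eta)/2$ to get
\[
\E_we^{wH/4}\le e^{Cp}\,\frac{\int e^{-wH/2}d\gamma}{\int e^{-5wH/4}d\gamma}\le e^{Cp}(5/2)^p.
\]
By Jensen's inequality, $\E_w[wH]\le Cp$, and $\E_we^{uwH}\le e^{Cup}$ for $0\le u\le1/4$.

For $j\notin A$ we have $M_w(A+j)/M_w(A)=\int m(t)\,dt$, where
\[
m(t)=e^{t\sqrt n\,s_j}\,\E_we^{-w\{H(\eta+tx_j)-H(\eta)\}}.
\]
The function $m$ is log-concave and $m(0)=1$. By orthogonality, $\sum_ie^{\eta_i}\ge n$ and $|\sum_ix_{ij}e^{\eta_i}|=|\sum_ix_{ij}B(\eta_i)|\le H(\eta)$. So \eqref{eq:cosh} and $p\le\sqrt n$ give
\[
m(t)\le\exp\{\sqrt n\,|t|(|s_j|+C)-nt^2/2\}\qquad\text{for }|t|\le1/5.
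\]
In particular $m(\pm1/5)\le e^{-n/100}$. Log-concavity then gives $m(t)\le e^{-n|t|/20}$ for $|t|\ge1/5$. Hence, uniformly in $w\ge1$,
\begin{equation}
\label{eq:Mratio}
M_w(A+j)\le Cn^{-1/2}e^{(|s_j|+C)^2/2}M_w(A).
\end{equation}
Since $\Pi(A)=\Pi(\emptyset)\omega^{|A|}M_{1+a_0}(A)/Z(A)$, the lemma follows when $1\notin S$.

\emph{Models with the intercept.} By \eqref{eq:poisson}, $\Pi(A+1)=\Pi(\emptyset)\omega^{|A|+1}Z(A+1)^{-1}\int f_A$, where
\[
f_A(u)=\exp\{(n\delta+J^\top\zeta)u-(1+a_0)nB(u)\}\,M_{(1+a_0)e^u}(A).
\]
This is a marginal of a log-concave function. For $u\ge0$,
\[
(\log f_A)'(u)\ge n\delta-C\sqrt{np}-2n(e^u-1)-Cp.
\]
The right side is at least $n\delta/2$ on a fixed interval $[0,u_0]$. The mirror image of \eqref{eq:tail} shows that $\int_\R f_A\le2\int_0^\infty f_A$ for every $A$. We apply this to $A+j$, and then use \eqref{eq:Mratio} for $u\ge0$ together with \eqref{eq:Zratio}.
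\end{proof}

\paragraph{Consistency.}
Let $\vartheta'=\min(\vartheta,1/2)$ and fix $\mu'\in(\mu,1+\vartheta')$. Since $p\le\sqrt n$, we have $(N+p)/n\le2p^{-2\vartheta'}$. The moment generating function of $s_j$ at $u$ is $\exp\{n\mu(\cosh(u/\sqrt n)-1)\}$. So $\Pb(|s_j|>x)\le2\exp\{-(1-o(1))x^2/(2\mu)\}$, uniformly for $x\le C\sqrt p$. It follows that $\E[e^{(|s_j|+C)^2/(2\mu')}\mathbf 1_{\mathcal E}]=O(1)$, and
\[
\sum_{j\ge2}e^{(|s_j|+C)^2/2}\le\Big(\sum_{j\ge2}e^{(|s_j|+C)^2/(2\mu')}\Big)^{\mu'}=O_P(p^{\mu'}).
\]
Thus $\sum_j\varrho_j=O_P(p^{\mu'-1-\vartheta'})=o_P(1)$. By Lemma~\ref{lem:null}, $\Pi(1\in S)\le\Pi(\{1\})\prod_j(1+\varrho_j)$. Lemma~\ref{lem:data} now gives $\Pi(\{1\})\to1$ in probability.

\paragraph{The collapsed sampler.}
We use canonical paths to the true model, as \citet{yang2016} do. Work on the event $\prod_j(1+\varrho_j)\le2$. From any model, delete the indices $j\ge2$ one at a time, and then add the index $1$ if it is missing. The path has at most $p$ edges, and $\Pi$ does not decrease along it. A model whose path uses the edge $S\to S'$ is obtained from $S$ by adding indices $j\ge2$. These models have total probability at most $2\Pi(S)$. For $f$ of mean zero, the Cauchy--Schwarz inequality gives
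\[
\|f\|^2\le\sum_S\Pi(S)\{f(S)-f(\{1\})\}^2\le2p\sum_{S\to S'}\Pi(S)\{f(S)-f(S')\}^2.
\]
On each edge, $\Pi(S)\le2\Pi(S)\Pi(S')/\{\Pi(S)+\Pi(S')\}$. Since $\tcol$ is the best constant in \eqref{eq:poincare}, we conclude that $\tcol\le4p^2$.

\paragraph{The mixing time.}
The lower bound is Theorem~\ref{thm:orth}. In Theorem~\ref{thm:upper} we have $N_X=N$. With probability tending to one $D\le Cn$, so that $W\le Cn^2$. Hence
\[
\log\tmix\le(p+1)\log(1+6p/N)+C\log n\le C(\Delta+\log n).
\]
If $p\ge n^\epsilon N$, the middle expression is $(1+o(1))\Delta$, and Theorem~\ref{thm:every} gives $\log\tmix\ge(1-o(1))\Delta$. \qed

\section{Proof of Theorem \ref{thm:tuning}}
\label{apd:tuning}

In this section $\xi_0$ is arbitrary. We use the elementary relations $\min(g,1)\asymp\min(p/N,1)$ and $Ng\min(g,1)\asymp\Delta'\le p$. The next lemma shows that the inactive slopes inflate the fitted mean whatever $\xi_0$ is.

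\begin{lemma}
\label{lem:inflate}
Let $A\subset\{2,\dots,p\}$ have size $d\ge p/5$, and let $t\le0$. Draw $\gamma=\beta_A$ from $\D_{A+1}$ conditionally on $\beta_1=t$, and put $\eta=X_A\gamma$. Then $\bar w:=n^{-1}\sum_i\E e^{\eta_i}\ge1+4g$.
\end{lemma}

\begin{proof}
The density of $\gamma$ is proportional to $e^{-U}$, with $U=a_0e^t\sum_ie^{\eta_i}-a_0\xi_0^\top\eta$. Since $J^\top\eta=0$ and $X_A$ has full rank, this density decays doubly exponentially. That justifies the integrations by parts below.

Let $\partial_i$ be the derivative along $1/d$ times the $i$th row of $X_A$, so that $\partial_i\eta_i=1$. Put $I_i=\E(\partial_iU)^2=\E\,\partial_i^2U$. From $X_A^\top X_A=nI$,
\[
\frac1n\sum_iI_i=\frac1{d^2}\,\E\operatorname{tr}\nabla^2U=\frac{Ne^t\bar w}d\le\frac{5N\bar w}p.
\]
So $I_i\le10N\bar w/p$ for at least half of the indices $i$.

Let $\tilde\eta_i=\eta_i-\E\eta_i$, and let $f(u)=\max\{-s,\min(u,s)\}$ with $s>0$. Then
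\[
\Pb(|\tilde\eta_i|\le s)=\E f'(\tilde\eta_i)=\E[f(\tilde\eta_i)\,\partial_iU]\le s\sqrt{I_i}.
\]
Integrating over $s$ gives $\E|\tilde\eta_i|\ge1/(2\sqrt{I_i})$. Since $\tilde\eta_i$ is centered, its positive part has mean at least $1/(4\sqrt{I_i})$. By Jensen's inequality,
\[
\E e^{\tilde\eta_i}=1+\E B(\tilde\eta_i)\ge1+B\big(1/(4\sqrt{I_i})\big).
\]
Put $x=p/N$ and $u=\sqrt{x/(160\bar w)}$. Concavity of the logarithm and $\sum_i\E\eta_i=0$ give
\[
\log\bar w\ge\frac1n\sum_i\log\E e^{\tilde\eta_i}\ge\frac12\log\{1+B(u)\}.
\]
If $\bar w\le2$, then $3(\bar w-1)\ge\bar w^2-1\ge u^2/2\ge x/640$. If $\bar w>2$, the bound $1+B(u)\ge e^u/2$ gives $u\le3\log\bar w$, that is, $\bar w\log^2\bar w\ge x/1440$. This implies $\bar w\ge x/\{1440\log^2(e+x)\}$, and $\bar w-1\ge\bar w/2$. In both cases $\bar w-1\ge x/\{2880\log^2(e+x)\}\ge4g$.
\end{proof}

\paragraph{Part (a).}
Let $\varepsilon=\frac12\log\{(1+4g)/(1+2g)\}$, so that $\varepsilon\asymp\min(g,1)$. Take $S\not\ni1$ with $|S|\le3p/4$, and let $q$ be the density of $\beta_1$ under $\D_{S^c}$. For $t\in[-2\varepsilon,0]$, Lemma~\ref{lem:inflate} gives
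\[
(\log q)'(t)=N(\bar\xi-e^t\bar w)\le N\{1+g-(1+2g)\}=-Ng.
\]
By \eqref{eq:tail}, $\psi(S)\le q(-\varepsilon)/q(-2\varepsilon)\le e^{-Ng\varepsilon}\le e^{-c\Delta'}$. Now apply \eqref{eq:escape2} with $S_0=\emptyset$. By \eqref{eq:mass}, its second term is at most $2^pe^{Cp}\omega^{3p/4}\le e^{-p}$. Also $n\varepsilon/p\asymp\min(1/a_0,n/p)\to\infty$, so $\chi\le e^{-p}$. Since $\Delta'\le p$, this proves (a).

\paragraph{Part (b).}
Under $\D_{\{1\}}$, the variable $Ne^{\beta_1}$ has a Gamma distribution with unit scale and shape $N\bar\xi>N(1+g)$. A Gamma variable of shape $k$ is stochastically increasing in $k$, and it falls below $k-u$ with probability at most $e^{-u^2/(2k)}$. Hence
\[
\D_{\{1\}}(\beta_1<0)\le\exp\Big\{-\frac{Ng^2}{2(1+g)}\Big\}\le e^{-c_1\Delta'}
\]
for an absolute constant $c_1>0$. Take $c'=\sqrt{c_1}/2$. Since $\Delta'\to\infty$ and $\Delta'=o(n)$, the mean response satisfies $\bar y-1=-(1+o_P(1))\,c'\sqrt{\Delta'/n}$. With probability tending to one, therefore, $\bar y\le1$ and $n(\bar y-1)^2\le c_1\Delta'$. The log-likelihood $\ell(tJ)=n\{(\bar y-1)t-B(t)\}$ is then nonpositive for $t\ge0$. By \eqref{eq:Bstar} it is at most $c_1\Delta'$ for all $t$. Thus
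\[
\Pi(\{1\})\le\omega\int e^{\ell(tJ)}\D_{\{1\}}(t)\,dt\le2\omega=2\alpha/p.\qquad\qed
\]

\end{document}
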